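# Thresholds for the Efficiency of Local Smoothing in the Gaussian Spatially Varying Coefficient Model with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatially varying coefficient model of Zhu, Fan and Kong, local smoothing removes measurement error but retains the variance of the smooth subject effects. We determine when this variance can be lowered. We assume Gaussian subject effects, homoscedastic Gaussian errors, and a regular three-dimensional grid of $N$ voxels, with $\log N$ small relative to the number of subjects. The coefficients are piecewise constant with jumps of any size, and the coefficient of interest is constant on a small ball around the target point.

For connected regions of unrestricted shape, there is a sharp threshold at $\log N/(2\log\log N)$ regions. Below it, one can attain the variance available when the whole image is known to be constant. Above it, no uniformly valid test and no uniformly asymptotically normal estimator improves on local averaging in the worst case. If the number of voxel faces in the jump set is restricted instead, the transition occurs at $N^{5/6}$ faces, within a factor $(\log N)^{1/4}$ on either side. The first threshold rests on the exact order of the minimax error for separating a Hölder function from an arbitrary $L$-valued function in Gaussian noise, which we obtain for all $L\le\log N$.

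*Key Words:* Efficiency bound; Gaussian mixture; Jumping surface model; Minimax rate; Phase transition; Step and smooth decomposition.

## 1 Introduction

The aim of this paper is to find how far inference in the spatially varying coefficient model (SVCM) of Zhu, Fan and Kong (2014), hereafter ZFK, can be improved. The model writes each of $n$ images as the sum of a regression term with jumps, a smooth random subject effect $\eta_i$, and white noise. ZFK smooth the least squares images by a multiscale procedure, MASS, derived from Polzehl and Spokoiny (2006). For a fixed number of constant regions and jumps much larger than $\sqrt{\log N/n}$, they prove asymptotic normality. At an interior point $d$, as the window shrinks, their standardized variance tends to $\operatorname{Var}\eta_i(d)$.

Two improvements are conceivable. One is to drop the condition on the jumps. The other is to lower the variance: since the subject effects are smooth and the signal is piecewise constant, one might estimate their contribution and subtract it. These goals conflict, because many small jumps can imitate a smooth function. The question is how complex the jumping surface must be for the imitation to succeed.

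Two lines of earlier work bear on this question. The first concerns minimax theory for functional responses and the decomposition of signals. Cai and Yuan (2011) and Reimherr, Sriperumbudur and Kang (2019) give optimal rates for smooth mean and coefficient functions. Pein (2021) develops a method for separating steps from a smooth disturbance in one dimension. Zagorodnov and Hansen (2005) relate the variance of parametric bias field correction to the number of regions. Closest to our work, Vinas and Amini (2023) study a continuous function plus a function with finitely many levels. They prove identifiability from noiseless data when the levels are sufficiently separated, and they analyze an alternating algorithm.

The second line concerns Gaussian mixtures without separation. Heinrich and Kahn (2018) and Wu and Yang (2020) show that a mixing law with a fixed number $L$ of atoms is estimable at the optimal rate $N^{-1/(4L-2)}$. The order $\log N/\log\log N$ appears in Wu and Yang as the number of components beyond which the rate saturates. We use the same moment matching device. Their upper bounds, however, assume bounded atoms and carry a power of $L$, and any loss of such a power would move the constant in our threshold.

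Our contributions are as follows. The second and third use the Gaussian assumptions of Section 5.

- We find the minimax sup-norm error, modulo additive constants, for a Hölder function observed with an arbitrary $L$-valued nuisance in Gaussian white noise. The bounds match up to constants that do not depend on $L\le\log N$.
- We show that the efficient variance in the SVCM changes from a global value $v_*$ to the local value of ZFK at $\log N/(2\log\log N)$ regions. For a fixed number of regions, both improvements above are therefore possible at once.
- We locate the same change at $N^{5/6}$ voxel faces in the jump set, up to logarithmic factors.

Section 2 gives the model, the estimator and the theorems. Section 3 contains an example and Section 4 a discussion. Section 5 lists the assumptions, and the proofs follow it.

## 2 Efficiency in the Jumping Surface Model

### 2.1 Model Setup

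Let $\mathcal D=[0,1]^3$ be divided into $N=m^3$ equal voxels, whose centres form the set $\mathcal D_0$. We observe
$$y_i(d)=x_i^T\beta(d)+\eta_i(d)+\epsilon_i(d),\qquad d\in\mathcal D_0,\quad i=1,\dots,n. \tag{1}$$
The $\eta_i$ are Gaussian processes with covariance $\Sigma_\eta$, and the $\epsilon_i(d)$ are independent $N(0,\sigma^2)$ variables. The target is $\beta_1(d_*)$, where $d_*$ is a fixed interior point.

As in ZFK, each $\beta_j$ is constant on the members of a finite partition of $\mathcal D$ into connected regions with nonempty, path-connected interiors. We also require $\beta_1$ to be constant on a small closed ball $B$ with centre $d_*$ and radius $h$. An *edge* is a pair of voxels sharing a face, and a function *cuts* the edge if its values at the two centres differ. We consider two classes of such coefficients.

- $\Theta_{\rm reg}(L)$: each $\beta_j$ has at most $L$ regions.
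- $\Theta_{\rm cut}(S)$: each $\beta_j$ cuts at most $S$ edges.

Both $L$ and $S$ may depend on $N$. Neither class restricts the sizes of the jumps.

Put $\Omega_n=\sum_i x_ix_i^T$, $s_n^2=e_1^T\Omega_n^{-1}e_1$ and $a_i=x_i^T\Omega_n^{-1}e_1/s_n$, so that $\sum_i a_i^2=1$. The standardized least squares image is
$$Y=\hat\beta_1/s_n=\sum_i a_iy_i=f+g+\varepsilon, \tag{2}$$
where $f=\beta_1/s_n$, $g=\sum_i a_i\eta_i$ and $\varepsilon=\sum_i a_i\epsilon_i$. The pair $(g,\varepsilon)$ has the law of $(\eta_1,\epsilon_1)$ and is independent of the least squares residuals.

We say that the *efficient variance* over a class $\Theta$ is $v$ if the following two statements hold.

- **(E1)** Some estimator $\tilde\beta$ satisfies $\{\tilde\beta-\beta_1(d_*)\}/s_n\to N(0,v)$ in law along every sequence of parameters in $\Theta$.
- **(E2)** Let $\theta>0$ and $\alpha_0\in(0,1)$. For any tests of $\beta_1(d_*)=0$ with asymptotic size at most $\alpha_0$ over $\Theta$, the smallest power over $\{\beta\in\Theta:\beta_1(d_*)=\theta s_n\}$ is at most $\Phi\{\theta/\sqrt v-\Phi^{-1}(1-\alpha_0)\}+o(1)$.

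Here $\Phi$ and $\phi$ denote the standard normal distribution function and density, and $\theta/0=\infty$. Statement (E2) rules out (E1) for any smaller variance. The two values that occur are
$$v_0=\Sigma_\eta(d_*,d_*),\qquad v_*=\inf\Big\{\operatorname{Var}\sum_k c_k\eta_1(d_k):\ \sum_k c_k=1\Big\},$$
where the infimum is over finite real combinations. The first is the limiting variance of MASS. The second is the classical bound for estimating the constant mean of a process (Grenander, 1950).

### 2.2 Three-stage Estimation Procedure

Write $\operatorname{osc}u=\sup u-\inf u$. Let $\|\cdot\|_\alpha$ be the Hölder norm of order $\alpha$, and let $\nabla$ be the operator that takes differences along edges.

**Stage (I).** Compute the sample covariance matrix $\hat\Sigma_y$ of the residual images, with divisor $n-p$. Let $\hat\sigma^2$ be the average of $\{\hat\Sigma_y(d,d)+\hat\Sigma_y(d',d')-2\hat\Sigma_y(d,d')\}/2$ over $\lfloor N/2\rfloor$ disjoint edges $\{d,d'\}$.

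**Stage (II).** This stage estimates $g$ up to an additive constant. We describe it for $\sigma=1$. In general, apply it to $Y/\hat\sigma$ and multiply the output by $\hat\sigma$.

For $\Theta_{\rm reg}(L)$, call a pair $(f',g')$ *feasible* if $f'$ takes at most $L$ values and
$$\max_Q\sup_P|Q|^{-1/2}\Big|\sum_{d\in Q}\big[\mathbf 1\{Y(d)\le P(d)\}-\Phi\{P(d)-f'(d)-g'(d)\}\big]\Big|<2\sqrt{\log N}. \tag{3}$$
Here $Q$ ranges over cubic blocks of voxel centres and $P$ over polynomials of degree less than $\alpha$. Use the norm $\|g'\|=\|g'\|_\alpha$. In model (1) we take $\alpha=1/2$.

For $\Theta_{\rm cut}(S)$, call the pair feasible if $f'$ cuts at most $S$ edges and the residual $e=Y-f'-g'$ satisfies
$$|\bar e|<1/m,\qquad \|\nabla(\nabla^T\nabla)^+e\|_\infty<6\sqrt{\log N}. \tag{4}$$
Here $\bar e$ is the mean of $e$, and $+$ denotes the pseudoinverse. Use the norm $\|g'\|=\|g'\|_{1/2}+m^{-1/2}\|\nabla g'\|_{\ell_2}$.

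In either case, take $\hat g$ from a feasible pair that minimizes $\lceil\|g'\|\rceil$, and put $\hat g=0$ if there is none. The constraints (3) and (4) are open in the sup norm, so a measurable choice can be made from countable dense subsets. Minimizing complexity under multiscale residual constraints is an established idea; see Davies and Kovac (2001).

**Stage (III).** Let $\hat c\in\mathbb R^{\mathcal D_0}$ minimize $c^T\hat\Sigma_yc$ subject to $\sum_d c(d)=1$ and $\sum_d|c(d)|\le b_N$, where $b_N\to\infty$ is given in Section 5. This is the gross-exposure constraint of Fan, Zhang and Yu (2012). Form the corrected image
$$\beta^\dagger(d)=\hat\beta_1(d)-s_n\Big\{\hat g(d)-\sum_{d'}\hat c(d')\hat g(d')\Big\},$$
and let $\tilde\beta$ be its average over $B\cap\mathcal D_0$.

### 2.3 Theoretical Results

We first study the decomposition (2) on its own, on the regular grid of $N=m^q$ points in $[0,1]^q$. Let $\mathcal F$ consist of the nonrandom pairs $(f,g)$ such that $f$ takes at most $L$ real values and $\|g\|_\alpha\le R$. Let the $\varepsilon(d)$ be independent $N(0,1)$ variables. Define
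$$r_{N,L}=\min\Big\{1,\ \Big(\frac1{\sqrt L}+\frac{L^{3/2}}{\log N}\Big)\Big(\frac{\log N}{N}\Big)^{1/(4L-2+q/\alpha)}\Big\}.$$

**Theorem 1.** *Fix an integer $q\ge1$ and $\alpha,R>0$. There are positive constants $c,C,N_0$, depending only on $(q,\alpha,R)$, such that the following hold for $N\ge N_0$ and $1\le L\le\log N$.*

*(i) The estimator defined by (3) satisfies $\sup_{\mathcal F}\Pr\{\operatorname{osc}(\hat g-g)>Cr_{N,L}\}\le1/N$.*

*(ii) Every estimator $\check g$ satisfies $\sup_{\mathcal F}\Pr\{\operatorname{osc}(\check g-g)\ge cr_{N,L}\}\ge1/4$.*

**Remark 1.** For $L=1$ this is the rate of Stone (1982). For $q=3$ and $\alpha=2$, allowing three unseparated levels changes the exponent from $2/7$ to $2/23$. The levels need not be bounded, and their spatial arrangement is arbitrary.

We now return to model (1). Put
$$\rho_N=\frac{L^{3/2}N^{-1/(4L)}}{\log N}.$$

**Theorem 2.** *Suppose that assumptions (A1)–(A4) in Section 5 hold.*

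*(i) If $\rho_N\to0$, the efficient variance over $\Theta_{\rm reg}(L)$ is $v_*$, and the three-stage estimator attains it.*

*(ii) If $\rho_N\to\infty$, the efficient variance over $\Theta_{\rm reg}(L)$ is $v_0$, and the average of $\hat\beta_1$ over $B\cap\mathcal D_0$ attains it.*

**Remark 2.** The quantity $\rho_N$ increases with $L$. If $L\sim\gamma\log N/\log\log N$, then $\rho_N=(\log N)^{1/2-1/(4\gamma)+o(1)}$. Thus (i) applies for $\gamma<1/2$ and (ii) for $\gamma>1/2$. The threshold does not depend on $n$, $\sigma$ or $\Sigma_\eta$. The estimators do not use $\sigma$ or $\Sigma_\eta$, while the lower bounds hold even if both are known.

**Theorem 3.** *Suppose that assumptions (A1)–(A4) hold.*

*(i) If $S=o\{N^{5/6}(\log N)^{-1/4}\}$, the efficient variance over $\Theta_{\rm cut}(S)$ is $v_*$, and the three-stage estimator attains it.*

*(ii) If $S/\{N^{5/6}(\log N)^{1/4}\}\to\infty$, the efficient variance over $\Theta_{\rm cut}(S)$ is $v_0$, and the average of $\hat\beta_1$ over $B\cap\mathcal D_0$ attains it.*

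**Remark 3.** The cut faces have total area $S/m^2$, so the critical area is about $N^{1/6}$. In part (i) of Theorems 2 and 3 we prove the stronger statement
$$\max_{d\in\mathcal D_0}\big|\{\beta^\dagger(d)-\beta_1(d)\}/s_n-Z_n-\varepsilon(d)\big|=o_p(1),\qquad Z_n\to N(0,v_*)\ \text{in law}, \tag{5}$$
uniformly over the class. The spatially correlated error is thus reduced to a single scalar over the whole image, including voxels next to a jump.

## 3 An Example

The simulation design of ZFK uses three eigenfunctions: a sine, a cosine and a centred linear function. Each has mean zero over the domain. Equal weights over a fine grid therefore give $v_*=0$, while $v_0>0$ wherever the three functions do not all vanish. At such a point, below either threshold, $\tilde\beta$ has error $o_p(s_n)$, which is of smaller order than the error of MASS. Above the threshold, the variance $v_0$ cannot be lowered. Adding an independent random intercept of variance $\lambda_0$ to $\eta_i$ raises both $v_*$ and $v_0$ by $\lambda_0$.

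In general, $v_*<v_0$ unless $\Sigma_\eta(\cdot,d_*)$ is constant. Indeed, the variance of $(1-c)\eta_1(d_*)+c\eta_1(d)$ has derivative $2\{\Sigma_\eta(d,d_*)-v_0\}$ at $c=0$.

## 4 Discussion

Whether the variance found by ZFK is optimal depends on the complexity of the jumping surface. When regions are only required to be connected, fewer than $\log N$ of them suffice to conceal the subject effects. The least favourable images have structure at the scale of single voxels, and their regions are joined by thin tubes, as the shape assumptions of ZFK permit. Theorem 3(i) shows that concealment requires a very large jump set, whatever the shapes.

Several questions remain open. We have not determined the efficient variance when $\rho_N$ stays bounded away from zero and infinity, nor closed the logarithmic gap in Theorem 3. Stage (II) requires the bound $L$ or $S$, and we make no claim that it can be computed quickly. The upper bounds are proved only for homoscedastic Gaussian errors on a regular grid.

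## 5 Technical Conditions

- **Assumption A1.** The covariates $x_i\in\mathbb R^p$ are nonrandom, $p$ is fixed and $\Omega_n$ is invertible. Both $n$ and $N$ tend to infinity, and $\log N=o(n)$.
- **Assumption A2.** The $\eta_i$ are independent copies of a fixed, centred, continuous Gaussian process on $\mathcal D$. It satisfies $v_0>0$ and $E\{\eta_1(d)-\eta_1(d')\}^2\le C|d-d'|^2$.
- **Assumption A3.** The $\epsilon_i(d)$ are independent $N(0,\sigma^2)$ variables, independent of the $\eta_i$, with $\sigma>0$ fixed.
- **Assumption A4.** The radius of $B$ satisfies $Nh^3\to\infty$ and $Nh^5\to0$.

In Stage (III) we take $b_N=\min\{e_N^{-1/2},(n/\log N)^{1/8}\}$. For $\Theta_{\rm reg}(L)$, we set $e_N=r_{N,L}$ with $q=3$ and $\alpha=1/2$. For $\Theta_{\rm cut}(S)$, we set $e_N=\xi^{1/14}$, where
$$\bar S=\max(1,S/m^2),\qquad \xi=(\bar S^2\sqrt{\log N}/m)^{1/5}.$$

**Remark 4.** The increment bound in (A2) follows from the twice continuously differentiable covariance assumed by ZFK. The upper bounds need only $h\to0$ in place of $Nh^5\to0$. The stronger condition keeps the ball itself from revealing the slope of $g$.

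## Proofs

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $N$, $L$ or $S$.

The first lemma is the main tool. It says that in any interval of shifts, some shift separates all mixtures on one finite set from all mixtures on another.

**Lemma 1.** *Let $A,A'\subset\mathbb R$ be nonempty sets of at most $L$ points each. Let $I$ be an interval of length $\tau>0$, and put $\gamma=\min(\tau,1)/(256L^3)$. There are $t\in I$ and $\omega\in\{1,\dots,L\}$ with the following property. If the probability measures $\mu$ and $\mu'$ are supported within distance $\gamma$ of $A+t$ and $A'$ respectively, then*
$$\Delta:=\sup_y|\mu*\Phi(y)-\mu'*\Phi(y)|\ \ge\ C^{-L}\Big(1+\frac{\omega}{\tau\sqrt L}\Big)^{-(2L-\omega)},$$
*where $C\ge1$ is an absolute constant.*

*Proof of Lemma 1.* The proof has four steps.

*Step 1: good shifts.* For $i\in\{1,2,4,\dots\}$ with $i\le L$, put $\ell_i=\tau(i/L)^3/32$. Call $t$ bad if, for some such $i$, a closed interval of length $\ell_i$ contains $i$ points of $A+t$ and $i$ points of $A'$. In that case at least $i^2$ pairs $(a,a')\in A\times A'$ satisfy $|a+t-a'|\le\ell_i$. The number of such pairs has integral at most $2\ell_iL^2$ over $t$. Hence the bad shifts have measure at most
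$$\sum_i 2\ell_iL^2/i^2<\tau/8.$$
Choose good shifts $t_1$ and $t_2$ in the first and last quarters of $I$. For a good shift, the two sets are more than $\ell_1\ge8\gamma$ apart.

*Step 2: choice of $t$ and $\omega$.* For good $t$, let
$$H_t(y)=\#\{a\in A:a+t\le y\}-\#\{a'\in A':a'\le y\},\qquad \omega(t)=\operatorname{osc}H_t.$$
Then $1\le\omega(t)\le L$ and $|H_t|\le\omega(t)$. Let $t$ be whichever of $t_1,t_2$ gives the larger value, and call this value $\omega$. The difference $H_{t_1}(y)-H_{t_2}(y)$ counts the points of $A$ in $(y-t_2,y-t_1]$. Therefore
$$\text{every interval }(y,y+\tau/2]\text{ contains at most }2\omega\text{ points of }A. \tag{6}$$

List the points of $(A+t)\cup A'$ in increasing order. Let $z_1,\dots,z_k$ be the midpoints of those consecutive pairs whose members belong to different sets. A stretch of the list over which $H_t$ changes by $\pm\omega$ contains at least $\omega-1$ consecutive pairs from the same set. There are at most $2L-1$ consecutive pairs in all, so $k\le2L-\omega$.

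*Step 3: spacing of the midpoints.* Some point of $A+t$ has $\mu$-mass at least $1/L$ within distance $\gamma$. Translate everything so that this point is $0$, and order the midpoints so that $|z_1|\le\dots\le|z_k|$. Each midpoint is more than $\ell_1/2\ge4\gamma$ from both sets.

For $j\ge3$, the interval $[-|z_j|,|z_j|]$ contains at least $\lfloor(j-1)/2\rfloor\ge j/4$ points of each set. Since $t$ is good, $2|z_j|>\ell_i$ for some $i\ge j/8$. Thus $|z_j|\ge c\tau(j/L)^3$ for all $j\le k$.

For $j\ge16\omega$, (6) gives $j/4\le2\omega(4|z_j|/\tau+1)$, so $|z_j|\ge\tau j/(64\omega)$. Using the previous bound for $j<16\omega$, we obtain
$$|z_j|\ge c\,\frac{\tau L}{\omega}\Big(\frac j{2L}\Big)^4,\qquad 1\le j\le k. \tag{7}$$

*Step 4: a separating function.* Let $u(y)=e^{-y^2/4}\prod_{j\le k}(1-y/z_j)$. It is positive on the support of $\mu$ and negative on that of $\mu'$. On $[-\gamma,\gamma]$ it is at least $e^{-1/4}(3/4)^{2L}$. Hence
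$$\int u\,d(\mu-\mu')\ge C^{-L}. \tag{8}$$

For complex $\zeta$, put $G(\zeta)=\int e^{\zeta y/2-y^2/4}\,d(\mu-\mu')(y)$ and $\psi_\zeta(y)=\sqrt2e^{-(y-\zeta)^2/2}$. Since $\psi_\zeta*\phi(y)=e^{-(y-\zeta)^2/4}$, integration by parts gives
$$|G(\zeta)|\le e^{|\zeta|^2/4}\Delta\int|\psi_\zeta'|\le Ce^{|\zeta|^2}\Delta.$$
Cauchy's inequality on $|\zeta|=\sqrt L$ then yields, for $0\le j\le2L$,
$$\Big|\int y^je^{-y^2/4}\,d(\mu-\mu')\Big|=2^j|G^{(j)}(0)|\le Ce^L(4\sqrt L)^j\Delta.$$
Expand the product in $u$, and use (7) and $\prod_{j\le k}(2L/j)\le e^{2L}$. This gives
$$\int u\,d(\mu-\mu')\le Ce^L\Delta\prod_{j\le k}\Big(1+\frac{4\sqrt L}{|z_j|}\Big)\le C^L\Delta\Big(1+\frac\omega{\tau\sqrt L}\Big)^k.$$
Comparison with (8) completes the proof. ∎

The next lemma applies the standard moment matching argument, as in Wu and Yang (2020), to two interlacing lattices.

**Lemma 2.** *Let $k\ge1$ be an integer, $\delta>0$ with $k\delta^2\le1$, and $t\in\mathbb R$. There are probability measures $\mu_t$ on $\delta\{0,\dots,k-1\}$ and $\nu_t$ on $\delta\{\lfloor t/\delta\rfloor,\dots,\lfloor t/\delta\rfloor+k-1\}$ such that the $\chi^2$ divergence between $(\mu_t*\phi)(\cdot-t)$ and $\nu_t*\phi$, in either order, is at most $(50k\delta^2)^{2k-1}$.*

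*Proof of Lemma 2.* Shift the first set by $t$. If $t\in\delta\mathbb Z$, the two sets now coincide and we use equal measures. Otherwise they interlace as $p_1<\dots<p_{2k}$. The divided difference weights $\prod_{j\ne i}(p_i-p_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2k-2$. Their normalized positive and negative parts are probability measures, one on each set, with equal moments through order $2k-2$.

Translate so that the measure in the denominator of the divergence has mean zero. All atoms then lie in $[-W,W]$, where $W=k\delta$. By Jensen's inequality, the denominator density is at least $e^{-W^2/2}\phi$. Expansion in Hermite polynomials gives
$$\chi^2\le e^{W^2/2}\sum_{j\ge2k-1}\frac{4W^{2j}}{j!}\le4e^{3W^2/2}\Big(\frac{eW^2}{2k-1}\Big)^{2k-1}.$$
The claim follows from $W^2\le k\le2k-1$ and $4e^{5/2}<50$. ∎

*Proof of Theorem 1.* Put $\Lambda=\log(N/\log N)$ and $K=4L-2+q/\alpha$.

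(i) We first show that the true pair is feasible. The sets $\{(d,y):y\le P(d)\}$ form a VC class. For fixed $Q$, symmetrization and the entropy integral bound show that the supremum in (3) has mean at most $C$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). This argument needs independence but not identical distributions. By the bounded differences inequality, the supremum exceeds $C+x$ with probability at most $e^{-2x^2}$. There are at most $N^2$ blocks, so $(f,g)$ is feasible with probability at least $1-1/N$ for large $N$.

On this event, let $(\hat f,\hat g)$ be the selected pair. Then $\|\hat g\|_\alpha\le R+1$. Put $t=g-\hat g$ and $\tau=\operatorname{osc}t\le C$, and suppose $\tau>0$. Apply Lemma 1 to the value sets $A$ of $f$ and $A'$ of $\hat f$, with $I$ the range of $t$. By continuity, the shift it provides is $t(d_1)$ for some point $d_1$.

Let $P_1$ be the Taylor polynomial of $\hat g$ at $d_1$, of degree $\lceil\alpha\rceil-1$, and put $h_1=c\tau^{1/\alpha}L^{-3/\min(\alpha,1)}$. For small $c$,
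$$|t(d)-t(d_1)|+|\hat g(d)-P_1(d)|\le\gamma\qquad\text{whenever }|d-d_1|\le\sqrt q\,h_1.$$
For $\alpha\le1$ this is the Hölder condition. For $\alpha>1$ it follows from Taylor's theorem and the interpolation inequality, which bounds the first derivatives of $t$ by $C\tau^{1-1/\alpha}$.

If $mh_1\ge1$, choose a block $Q$ of $\lfloor mh_1\rfloor^q$ voxels whose union contains $d_1$. The empirical distributions over $Q$ of $f+g-P_1$ and $\hat f+\hat g-P_1$ satisfy the support conditions of Lemma 1. Applying (3) to both pairs with $P=P_1+y$ gives $\Delta\le4\sqrt{\log N/|Q|}$. Therefore
$$\tau^{q/\alpha}\Big(1+\frac\omega{\tau\sqrt L}\Big)^{-(4L-2\omega)}\le C^Le^{-\Lambda}. \tag{9}$$
If $mh_1<1$, then $\tau^{q/\alpha}\le C^L/N$, and (9) holds as well.

Let $x=\min(1,\tau\sqrt L/\omega)$ and $K_\omega=K-2(\omega-1)\ge2L$. Since $\tau\ge x/\sqrt L$, (9) gives $x\le Ce^{-\Lambda/K_\omega}$. If $x<1$, we use $1/K_\omega\ge1/K+2(\omega-1)/K^2$ to get
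$$\tau\le\frac C{\sqrt L}\,e^{-\Lambda/K}\,\omega e^{-2(\omega-1)\Lambda/K^2}\le\frac C{\sqrt L}\,e^{-\Lambda/K}\Big(1+\frac{K^2}\Lambda\Big).$$
If $x=1$, then $e^{-\Lambda/K}\ge c$, so $L\ge c\log N$ and $r_{N,L}\ge c$. Since $\tau\le C$, both cases give $\tau\le Cr_{N,L}$.

(ii) Put
$$\omega=\Big\lceil\frac{L^2}{2\log N}\Big\rceil,\quad k=L-\omega+1,\quad \vartheta=e^{-\Lambda/K},\quad \tau=c_1r_{N,L},\quad \delta=\tau/\omega.$$
The small constant $c_1$ is chosen last, and the constants $c,C$ below do not depend on it. We have $2k-1\ge L$,
$$\tau\le3c_1\omega L^{-1/2}\vartheta\le\sqrt L\,\vartheta,\qquad k\delta^2\le9c_1^2\vartheta^2.$$

Divide $[0,1]^q$ into $J=b^q$ equal cubes, where $b=\lfloor c\tau^{-1/\alpha}\rfloor$. In cube $l$, place a rescaled smooth bump $g_l\ge0$ with maximum $\tau/2$ and $\|g_l\|_\alpha\le R$. For small $c_1$, we have $\log J\ge c\log(1/\tau)$. Since $\tau\ge c_1L^{-1/2}N^{-1/(2+q/\alpha)}$, we have $b\le m$ for large $N$. Thus each cube contains at most $M=CN\tau^{q/\alpha}$ grid points.

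Let $t=\sum_l g_l$, and define laws $\mathbb P_0,\dots,\mathbb P_J$ of $Y$ by drawing the values $f(d)$ independently, as follows.

- Under $\mathbb P_0$, take $g=0$ and $f(d)\sim\nu_{t(d)}$.
- Under $\mathbb P_l$, take $g=g_l$, with $f(d)\sim\mu_{t(d)}$ in cube $l$ and $f(d)\sim\nu_{t(d)}$ elsewhere.

Since $0\le t<\omega\delta$, all values of $f$ lie in $\delta\{0,\dots,L-1\}$. Using $N\vartheta^K=\log N$ and $\vartheta^{-4(\omega-1)}\le e^{2L^2/K}\le e^L$, we obtain
$$M(50k\delta^2)^{2k-1}\le CL^{q/(2\alpha)}(450c_1^2)^LN\vartheta^{K-4(\omega-1)}\le(Cc_1^2)^L\log N. \tag{10}$$
Moreover, $\Lambda/K\le\log(1/\tau)+\frac12\log L\le L\log(1/\tau)$, so $\log N\le CL^2\log J$. For small $c_1$, the right side of (10) is therefore at most $\frac12\log J$.

By Lemma 2, $\chi^2(\mathbb P_l\|\mathbb P_0)\le\sqrt J$. The likelihood ratios $d\mathbb P_l/d\mathbb P_0$ are independent under $\mathbb P_0$. Hence $J^{-1}\sum_{l\ge1}\mathbb P_l$ has $\chi^2$ divergence at most $J^{-1/2}$ from $\mathbb P_0$, and total variation distance at most $1/2$. The test that rejects when $\operatorname{osc}\check g\ge\tau/4$ thus has an error probability of at least $1/4$. Each error implies $\operatorname{osc}(\check g-g)\ge\tau/4$. ∎

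Two further lemmas connect the decomposition problem to model (1). In both, $\Theta$ is either of our two classes, and (A1)–(A4) are assumed.

**Lemma 3.** *Suppose that $e_N\to0$ and that Stage (II) has the following property when $\sigma=1$. For each $R$ there is $C$ such that $\operatorname{osc}(\hat g-g)\le Ce_N$ with probability tending to one, uniformly over the $f$ allowed by $\Theta$ and nonrandom $g$ with $\|g\|\le R$. Then (5) holds, and the efficient variance over $\Theta$ is $v_*$.*

*Proof of Lemma 3.* By (A2) and Kolmogorov's continuity criterion, $\|g\|=O_p(1)$ for both norms of Stage (II). The matrix $\hat\Sigma_y$ has the law of the second moment matrix of $n-p$ independent copies of $\eta_1+\epsilon_1$. Hence
$$\hat\sigma^2-\sigma^2=O_p\{(nN)^{-1/2}+m^{-2}\}=o_p(N^{-1/2}).$$
Conditionally on $g$ and the residuals, the law of $\varepsilon/\hat\sigma$ is therefore within $o_p(1)$ of $N(0,I_N)$ in total variation. It follows that $\operatorname{osc}(\hat g-g)=O_p(e_N)$, uniformly over $\Theta$. With $Z_n=\sum_d\hat c(d)g(d)$, the maximum in (5) is at most $b_N\operatorname{osc}(\hat g-g)=o_p(1)$.

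Let $\Sigma_y=\Sigma_\eta+\sigma^2I_N$ on the grid. Bernstein's inequality bounds all entries of $\hat\Sigma_y-\Sigma_y$ simultaneously by $O_p(\sqrt{\log N/n})$. Thus $c^T(\hat\Sigma_y-\Sigma_y)c=o_p(1)$ uniformly over the weights allowed in Stage (III).

Take any finite combination in the definition of $v_*$, and spread each weight evenly over the centres within distance $h$ of its point. The resulting vector $c$ is eventually allowed, and $c^T\Sigma_yc$ tends to the variance of the original combination. Therefore
$$v_*\le\hat c^T\Sigma_\eta\hat c\le\hat c^T\Sigma_y\hat c\le v_*+o_p(1).$$
Since $\hat c$ is independent of $g$, we have $Z_n\to N(0,v_*)$. This proves (5), and averaging over $B$ gives (E1).

For (E2), consider coefficients of the form
$$\beta(d)=f(d)\,\Omega_n^{-1}e_1/s_n. \tag{11}$$
Then $\beta_1=s_nf$ and $x_i^T\beta=a_if$. After an orthogonal transformation of the subjects, the data consist of $Y$ and $n-1$ images that are independent of $Y$ and whose law does not involve $f$. So $Y$ is sufficient for $f$.

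Testing $f\equiv0$ against $f\equiv\theta$ reduces to a normal shift problem with variance $\min\{c^T\Sigma_yc:\sum_d c(d)=1\}\ge v_*$. The Neyman–Pearson lemma gives (E2). ∎

**Lemma 4.** *Let $\sigma=1$, $\theta>0$ and $t=\theta\Sigma_\eta(\cdot,d_*)/v_0$. Suppose that there are random functions $f_0,f_1$ on $\mathcal D_0$, independent of the $\eta_i$ and $\epsilon_i$, with the following properties.*

*(a) On $B\cap\mathcal D_0$, $f_0=0$ and $f_1=\theta$.*

*(b) With probability tending to one, each takes at most $L$ values (for $\Theta_{\rm reg}$), or cuts at most $S$ edges (for $\Theta_{\rm cut}$).*

*(c) On $\mathcal D_0\setminus B$, the laws of $f_1+\varepsilon$ and $f_0+t+\varepsilon$ have total variation distance $o(1)$.*

*Then (E2) holds for this $\theta$ with $v=v_0$.*

*Proof of Lemma 4.* A grid function that is constant on $B\cap\mathcal D_0$ extends to $\mathcal D$ with exactly one region per value. To see this, take each value other than the one on $B$, and pass a simple polygonal arc through the centres carrying it. In three dimensions, the arcs can be chosen disjoint, inside the open cube, and away from $B$ and all other centres. Thin tubular neighbourhoods of the arcs, together with the complement of their union, are the required regions. By (b) and (11), $f_0$ and $f_1$ thus define priors that lie in the null and alternative parts of $\Theta$ with probability tending to one.

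By (A2) and the Cauchy–Schwarz inequality, $t$ is Lipschitz. Since $t(d_*)=\theta$,
$$\sum_{d\in B\cap\mathcal D_0}\{t(d)-\theta\}^2=O(Nh^5)=o(1).$$
So (c) extends to all of $\mathcal D_0$. Up to $o(1)$ in total variation, the sufficient statistic $Y$ has the law of $f_0+g+\varepsilon$ under the null prior, and that of $f_0+g+t+\varepsilon$ under the alternative prior.

Write $g=g(d_*)t/\theta+g^\perp$, where $g^\perp$ is independent of $g(d_*)$. The two laws are then those of $Zt/\theta+g^\perp+f_0+\varepsilon$, with an independent $Z$ distributed as $N(0,v_0)$ or $N(\theta,v_0)$. The Neyman–Pearson lemma applied to $Z$ gives the result. ∎

*Proof of Theorem 2.* (i) If $\rho_N\to0$, then $L\le\log N$ eventually. Take $q=3$ and $\alpha=1/2$. If $L\le\sqrt{\log N}$, then $r_{N,L}\le2\exp(-c\sqrt{\log N})$. Otherwise $r_{N,L}\le C\rho_N$, because
$$\frac1{4L}-\frac1{4L+4}\le\frac1{4\log N}.$$
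Thus $e_N\to0$, and Theorem 1(i) and Lemma 3 apply.

(ii) The average of $Y-f$ over $B\cap\mathcal D_0$ is $g(d_*)+o_p(1)$, which proves (E1).

For (E2), rescale so that $\sigma=1$. We may replace $L$ by $\min(L,\lfloor\log N\rfloor)$, since this shrinks the class and preserves $\rho_N\to\infty$. That condition also implies $L^2/\log N\to\infty$. With $t$ as in Lemma 4, put
$$T=\sup|t|,\qquad \omega=\Big\lfloor\frac{L^2}{8\log N}\Big\rfloor,\qquad k=L-2\omega-1,\qquad \delta=T/\omega.$$
Define $f_0$ and $f_1$ on $B$ by (a). Outside $B$, draw $f_0(d)\sim\mu_{t(d)}$ and $f_1(d)\sim\nu_{t(d)}$ independently over voxels. Each function takes at most $k+2\omega+1=L$ values.

We have $k\ge L/2$ eventually, and
$$\Big(\frac1{2k-1}-\frac1{2L}\Big)\log N=\frac{(4\omega+3)\log N}{2L(2k-1)}=O(1).$$
Consequently,
$$50k\delta^2N^{1/(2k-1)}\le CT^2\frac{\log^2N}{L^3}N^{1/(2L)}=\frac{CT^2}{\rho_N^2}\to0.$$
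In particular $k\delta^2\le1$ eventually, so Lemma 2 applies. It shows that the sum over voxels of the $\chi^2$ divergences tends to zero. This is (c), and Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* (i) The assumption on $S$ gives $\xi\to0$. We verify the hypothesis of Lemma 3 in three steps.

*Step 1: the true pair is feasible.* The calculation follows Hütter and Rigollet (2016). The matrix $\nabla^T\nabla$ has orthonormal cosine eigenvectors $\varphi_j$, indexed by $j\in\{0,\dots,m-1\}^3$, with eigenvalues
$$\lambda_j=\sum_{i=1}^34\sin^2\frac{\pi j_i}{2m}\ge\frac{4|j|^2}{m^2}.$$
Every entry of $\nabla\varphi_j$ has square at most $8\lambda_j/N$. Since $\sum_{j\ne0}|j|^{-2}\le7m$, every entry of $\nabla(\nabla^T\nabla)^+\varepsilon$ has variance at most $8N^{-1}\sum_{j\ne0}\lambda_j^{-1}\le14$. Also $\bar\varepsilon\sim N(0,m^{-3})$. A union bound shows that (4) holds for the true pair with probability tending to one.

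*Step 2: the fitted sum is accurate at most voxels.* On this event, let $(\hat f,\hat g)$ be the selected pair, and put $t=g-\hat g$ and $u=f-\hat f+t$. Then $\|t\|\le C$, so $\|\nabla t\|_{\ell_2}^2\le Cm$ and $\|\nabla t\|_{\ell_1}\le Cm^2$. By (4), $u=\bar u+\nabla^Tw$ with $|\bar u|\le2/m$ and $\|w\|_\infty\le12\sqrt{\log N}$.

Let $\delta=\xi^2/\bar S$, and let $\psi$ be $u$ truncated to $[-\delta,\delta]$. On the at most $2S$ edges cut by $f$ or $\hat f$, we have $|\nabla\psi|\le2\delta$. On all other edges, $|\nabla\psi|\le|\nabla t|$. Therefore
$$\delta^2\,\#\{|u|>\delta\}\le u^T\psi\le2m^2\delta+12\sqrt{\log N}\,(4\delta S+\|\nabla t\|_{\ell_1})\le Cm^2\sqrt{\log N}.$$
Thus $\#\{|u|>\delta\}\le C\xi N$.

*Step 3: $t$ is nearly constant.* Let $\ell=\lfloor\xi m/\bar S\rfloor$. For large $N$ we have $\xi\ge m^{-1/5}$ and $\bar S\le m^{1/2}$, so $1\le\ell\le\xi m$. Consider the pairs of centres that are $\ell$ steps apart along a coordinate axis. At most $C\xi N+2S\ell\le C\xi N$ of them have an endpoint with $|u|>\delta$ or have a cut edge between them. All other pairs satisfy
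$$|t(d)-t(d')|=|u(d)-u(d')|\le2\delta\le4\xi\ell/m.$$
The sum of $|t(d)-t(d')|^2$ over all pairs is at most $\ell^2\|\nabla t\|_{\ell_2}^2\le CN(\ell/m)^2$. Applying the Cauchy–Schwarz inequality to the exceptional pairs gives
$$\sum_{\rm pairs}|t(d)-t(d')|\le C\sqrt\xi\,N\ell/m.$$

These pairs are the edges of $\ell^3$ disjoint subgrids of mesh $\ell/m$. On one subgrid, the sum is at most $C\sqrt\xi\,(m/\ell)^2$. Joining two uniform random points of this subgrid by three axis-parallel segments shows that $|t-\bar t|$ has average at most $C\sqrt\xi$ there, where $\bar t$ is the subgrid mean.

Let $x=\sup_{\mathcal D}|t-\bar t|$. Since $\|t\|_{1/2}\le C$, we have $|t-\bar t|\ge x/2$ within distance $cx^2$ of some point. Either $x^2\le C\xi$, or this neighbourhood contains a fraction at least $cx^6$ of the subgrid, in which case $x^7\le C\sqrt\xi$. In both cases $\operatorname{osc}t\le C\xi^{1/14}$, as required.

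(ii) Statement (E1) holds as in Theorem 2. For (E2), take $\sigma=1$ and $t$ as in Lemma 4, and put
$$\delta=N^{-1/6}(\log N)^{-1/4},\qquad \lambda=3\sqrt{\log N}.$$
We approximate $t$ by a staircase and conceal the remainder by altering a few voxels. The second step uses the Fourier matching idea of Cai and Jin (2010); see also Kotekal and Gao (2024).

For $U$ uniform on $[0,1]$, the function $t_U=\delta\lfloor t/\delta+U\rfloor$ cuts on average at most $\|\nabla t\|_{\ell_1}/\delta\le Cm^2/\delta$ edges. Fix $U$ for which this bound holds. At a given voxel $d\notin B$, write $u=t_U(d)-t(d)$, so that $|u|\le\delta$.

Choose a real Schwartz function $\Psi$ whose Fourier transform equals one on $[-1,1]$. Put $\Psi_\lambda=\lambda\Psi(\lambda\,\cdot)$ and $w=\Psi_\lambda(\cdot-u)-\Psi_\lambda$. The positive and negative parts $w_+$ and $w_-$ have the same integral $\kappa\le C\lambda\delta$. Writing $\iota_y$ for the unit mass at $y$, draw
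$$f_0(d)\sim\frac{\iota_0+w_+}{1+\kappa},\qquad f_1(d)-t(d)\sim\frac{\iota_u+w_-}{1+\kappa},$$
independently over voxels. Define $f_0$ and $f_1$ on $B$ by (a).

The second law minus the first is $(\iota_u-\iota_0)*(\iota_0-\Psi_\lambda)/(1+\kappa)$. After convolution with $\phi$, its $L^1$ norm is at most $2\|\phi-\Psi_\lambda*\phi\|_{L^1}$. The Fourier transform $F$ of $\phi-\Psi_\lambda*\phi$ vanishes on $[-\lambda,\lambda]$, and $|F(\zeta)|+|F'(\zeta)|\le C(1+|\zeta|)e^{-\zeta^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|\phi-\Psi_\lambda*\phi\|_{L^1}\le C(\|F\|_{L^2}+\|F'\|_{L^2})\le Ce^{-\lambda^2/4}=CN^{-9/4}.$$
Summing over voxels gives (c).

Outside $B$, each of the events $f_0(d)\ne0$ and $f_1(d)\ne t_U(d)$ has probability at most $C\lambda\delta$. At most $Cm^2$ edges cross the boundary of $B$. The expected number of edges cut by either function is therefore at most
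$$C(m^2/\delta+N\lambda\delta+m^2)\le CN^{5/6}(\log N)^{1/4}=o(S).$$
Markov's inequality gives (b), and Lemma 4 completes the proof. ∎
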